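# On a Short Proof that MinBlocks is an Easiest Function for Contiguous Hypermutations

Claude

*Autonomous unpublished manuscript*

**Abstract** An easiest function marks the best performance that a search heuristic can achieve within a class of problems. Corus, He, Jansen, Oliveto, Sudholt and Zarges proved that MinBlocks is easiest, among all functions with the same unique optimum, for the elitist (1+1) algorithm that flips all bits of a random cyclic interval. Their proof computes expected hitting times and inserts them into a criterion derived from additive drift. We give a self-contained proof that needs neither step. It consists of a count of mutations and an induction over time, covers strict and non-strict selection, and yields stochastic domination. We also determine the expected optimisation time on MinBlocks from a uniformly random start up to an error of $2^{-n}$. Finally, we reprove their bound for hybrid algorithms under the assumption that fitter points never have larger expected hitting times, and show that this assumption cannot be dropped.

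**Keywords** Running time analysis · Easiest functions · Stochastic domination · Artificial immune systems · Hybridisation

## 1 Introduction

Every mutation operator suits some fitness landscapes better than others. One way to describe its strengths is to identify a function on which it performs best. Such a function shows what guidance the operator can exploit, and its optimisation time is a lower bound for a whole class of problems.

For the (1+1) EA with standard bit mutation, Doerr, Johannsen and Winzen [6] showed that OneMax is easiest among functions with a unique optimum. Sudholt [12] and Witt [14] extended this to other mutation-based algorithms, and Doerr [5] shortened Witt's proof by applying stochastic domination to the distance from the optimum. For general operators, He, Chen and Yao [8] gave a sufficient criterion: a function is easiest if a smaller expected hitting time always comes with a larger fitness. Wilson [13] recently applied it to landscapes ordered by Hamming distance.

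In this work we consider the contiguous hypermutation (CHM) operator of the B-cell algorithm [11], in the variant that wraps around and flips every bit of the chosen interval [10]. Corus et al. [2,3] introduced the function MinBlocks, and their main theorem [3, Theorem 8] states that it is easiest for this operator. Their proof, the only earlier one we know, has four ingredients:

1. the additive drift theorem [9];
2. the fact that expected hitting times have drift one [3, Lemma 3];
3. a comparison of positive and negative drift on two functions, giving the criterion of He et al. [3, Lemma 4];
4. a count of improving mutations, followed by a calculation of the expected hitting times from all levels [3, Lemma 7].

Our goal is a proof that retains only the count of mutations. We follow the probability of being in the best few levels of MinBlocks at time $t$. On any function these probabilities obey a linear inequality with non-negative coefficients, and on MinBlocks equality holds. The theorem follows by induction, without drift analysis, coupling or the calculation of any hitting time.

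This kind of comparison is classical. It goes back at least to Daley's stochastically monotone chains [4], and Borisovsky and Eremeev [1] used it to compare evolutionary algorithms with the (1+1) EA. The summation by parts that we use appears in Eremeev [7, Sect. 3.1]. Our contribution is to apply it to CHM, where the required monotonicity can be read off directly: with one exception, an improving mutation cannot skip a level.

After the definitions in Sect. 2, we give the induction in Sect. 3 and complete the proof of the main theorem in Sects. 4.1 and 4.2. The remaining sections are not needed for it. Sections 4.3 and 4.4 sharpen the runtime and fixed budget results of [3], and Sect. 5 revisits its theorem on hybrid algorithms.

## 2 Preliminaries

We maximise functions $f\colon\{0,1\}^n\to\mathbb R$, where $n\ge1$. Following [3], a (1+1) A is an instance of Algorithm 1 whose mutation operator depends on neither time nor $f$.

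**Algorithm 1** (1+1) A

1. Start from a search point $x_0$.
2. For $t=0,1,2,\dots$, mutate $x_t$ to obtain $y_t$. Set $x_{t+1}:=y_t$ if $f(y_t)>f(x_t)$, and $x_{t+1}:=x_t$ otherwise.

This is *strict* selection. *Non-strict* selection also accepts $y_t$ when $f(y_t)=f(x_t)$. The (1+1) CHM is the (1+1) A with the following operator, which is Algorithm 3 of [3] with the setting $r=1$ used throughout that paper. Bit positions are taken modulo $n$.

**Algorithm 2** Contiguous hypermutation (CHM)

1. Choose $a\in\{0,\dots,n-1\}$ and $m\in\{0,\dots,n\}$ independently and uniformly.
2. Flip the $m$ bits $x[a],\dots,x[a+m-1]$.

We write $N=n(n+1)$ for the number of equally likely choices $(a,m)$.

## 3 Easiest Functions

The *optimisation time* $\tau$ is the first $t$ for which $x_t$ is optimal. Let $T(A,f,x)\in[0,\infty]$ be its expectation when algorithm $A$ is run on $f$ from $x_0=x$. We write $\Pr_f$ for probabilities in a run on $f$.

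**Definition 1** ([8]) Within a class of functions with the same optima, $f$ is *easiest* for $A$ if $T(A,f,x)\le T(A,g,x)$ for all $g$ in the class and all $x$.

Let $L_0,\dots,L_\ell$ be the level sets of $f$ in order of decreasing fitness, and let $U_j=L_0\cup\dots\cup L_j$. These sets always refer to $f$, even in a run on another function.

**Lemma 2** *Consider a (1+1) A with strict or non-strict selection. Suppose that, for $i>j$, all points of $L_i$ are mutated into $U_j$ with the same probability $q_{ij}$, and that $q_{ij}$ is non-increasing in $i$. Then for every $g$ with the same optima as $f$, every common starting point and all $t$ and $j$,*

$$\Pr\nolimits_g(x_t\in U_j)\le\Pr\nolimits_f(x_t\in U_j).$$

*In particular, $\Pr_g(\tau\le t)\le\Pr_f(\tau\le t)$ for all $t$, and $f$ is easiest.*

*Proof* Put $q_{ij}=1$ for $i\le j$, and $q_{\ell+1,j}=0$. In any run, $x_{t+1}\in U_j$ implies that $x_t\in U_j$ or $y_t\in U_j$. In a run on $f$ the converse also holds, since a fittest of these two points survives. Therefore

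$$\Pr(x_{t+1}\in U_j)\;\le\;\sum_{i=0}^{\ell}q_{ij}\Pr(x_t\in L_i)\;=\;\sum_{i=0}^{\ell}(q_{ij}-q_{i+1,j})\Pr(x_t\in U_i),\tag{1}$$

with equality in a run on $f$. The coefficients on the right are non-negative and the runs agree at $t=0$, so the first claim follows by induction on $t$. Neither run leaves the set $U_0$ of optima, so $\tau\le t$ is equivalent to $x_t\in U_0$. Finally, $\mathrm E(\tau)=\sum_{t\ge0}\Pr(\tau>t)$. ∎

## 4 Contiguous Hypermutations on MinBlocks

### 4.1 Notation and Definition

A position $a$ is a *boundary* of $x$ if $x[a-1]\ne x[a]$. The strings $0^n$ and $1^n$ have no boundaries. Any other string consists of $b\ge1$ cyclic blocks of ones alternating with $b$ blocks of zeros, and has $2b$ boundaries. The definition from [3] can thus be stated as follows.

**Definition 3** Let $\ell=\lfloor n/2\rfloor+1$, $L_0=\{1^n\}$ and $L_1=\{0^n\}$. For $2\le i\le\ell$, let $L_i$ be the set of strings with $2i-2$ boundaries. Then $\mathrm{MinBlocks}(x)=\ell-i$ for $x\in L_i$.

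For $j\ge1$, the set $U_j$ consists of the strings with at most $2j-2$ boundaries.

### 4.2 MinBlocks is an Easiest Function

We need the probabilities $q_{ij}$. The same counts occur in the proof of [3, Lemma 7].

**Lemma 4** *For CHM and MinBlocks, the probabilities $q_{ij}$ with $\ell\ge i>j\ge0$ are well defined. The only non-zero ones are*

$$q_{1,0}=\frac nN,\qquad q_{2,0}=\frac1N,\qquad q_{j+1,j}=\frac{2j(2j-1)}N\quad(j\ge1).$$

*Proof* To reach $1^n$, a mutation must flip exactly the zeros. There are $n$ such choices for $0^n$, one for a string in $L_2$, and none if the zeros form several blocks.

Now let $j\ge1$. A mutation with $m\in\{0,n\}$ preserves the boundaries. The other mutations correspond bijectively to the ordered pairs $(a,a+m)$ of distinct positions, and toggle the property of being a boundary at exactly these two positions. Hence a string outside $U_j$ is mutated into $U_j$ if and only if it has exactly $2j$ boundaries and both positions are among them. There are $2j(2j-1)$ such pairs. ∎

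**Theorem 5** *Consider the (1+1) CHM with strict or non-strict selection. For every function $g$ with unique optimum $1^n$, every starting point and every $t\ge0$,*

$$\Pr\nolimits_g(\tau\le t)\le\Pr\nolimits_{\mathrm{MinBlocks}}(\tau\le t).$$

*In particular, MinBlocks is an easiest function in this class.*

*Proof* By Lemma 4, the sequence $(Nq_{ij})_{i>j}$ reads $n,1,0,0,\dots$ for $j=0$, and $2j(2j-1),0,0,\dots$ for $j\ge1$. These sequences are non-increasing, so Lemma 2 applies. ∎

This completes the proof of [3, Theorem 8]. We did not need to assume that the expected optimisation time on $g$ is finite.

The position of the optimum is only a normalisation. If $g$ has unique optimum $z$, with complement $\bar z$, then $x\mapsto g(x\oplus\bar z)$ has unique optimum $1^n$. Since CHM commutes with $x\mapsto x\oplus\bar z$, Theorem 5 compares the run on $g$ from $x$ with the run on MinBlocks from $x\oplus\bar z$. Under uniform initialisation, its inequality therefore holds for all functions with a unique optimum, wherever that optimum lies.

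### 4.3 Expected Optimisation Time

Corus et al. [3, Theorem 9] obtained the estimate $\ln(2)n^2\pm O(n)$ using Chernoff bounds and an expansion of the harmonic numbers. Averaging exactly over the initial point avoids both and gives a more precise result.

**Theorem 6** *For the (1+1) CHM on MinBlocks with strict or non-strict selection and uniform initialisation,*

$$\mathrm E(\tau)=n(n+1)\ln2-\frac{n+1}2+\frac{\theta_n}{2^n},\qquad\text{where }1\le\theta_n<2.$$

*Proof* By Lemma 4, a run starting with $2b\ge2$ boundaries passes through $L_{b+1},\dots,L_2$ and spends expected time $N/(2j(2j-1))$ in $L_{j+1}$. It then moves to $1^n$ or $0^n$ with equal probability, and from $0^n$ it needs $n+1$ further steps in expectation. Its expected optimisation time is therefore

$$\frac{n+1}2+N\sum_{j=1}^{b}\Bigl(\frac1{2j-1}-\frac1{2j}\Bigr)=\frac{n+1}2+N\int_0^1\frac{1-s^{2b}}{1+s}\,ds.\tag{2}$$

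For $b=0$, this expression is the correct average over the two starting points $0^n$ and $1^n$.

Each set of positions of even size is the boundary set of exactly two strings. A uniform string thus satisfies $\mathrm E(s^{2b})=2^{-n}\bigl((1+s)^n+(1-s)^n\bigr)$. Averaging (2) gives

$$\mathrm E(\tau)=\frac{n+1}2+N\Bigl(\ln2-\frac{1-2^{-n}}n-\frac{I}{2^n}\Bigr),\qquad I=\int_0^1\frac{(1-s)^n}{1+s}\,ds.$$

This is the claimed formula with $\theta_n=n+1-NI$. From $1-s\le1/(1+s)\le1$ we get $1/(n+2)\le I\le1/(n+1)$, and hence $1\le\theta_n\le2(n+1)/(n+2)$. ∎

### 4.4 Fixed Budget Analysis

The proof of Theorem 5 also determines the expected fitness after $t$ steps of the (1+1) CHM on MinBlocks. By Definition 3,

$$\mathrm E(\mathrm{MinBlocks}(x_t))=\sum_{j=0}^{\ell-1}\Pr(x_t\in U_j).$$

The summands satisfy (1) with equality. Under uniform initialisation they start from $2^{-n}$ for $j=0$ and from $2^{1-n}\sum_{b=0}^{j-1}\binom n{2b}$ for $j\ge1$. For each $j$, at most three coefficients on the right of (1) are non-zero. Thus the expectation that is bounded in [3, Theorem 11] can be computed exactly with $O(n(t+1))$ arithmetic operations.

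## 5 Hybridising Operators

Corus et al. [3, Sect. 5] combine (1+1) As $A_1,\dots,A_k$ in four elitist schemes. One generation works as follows.

- **(1+1) HA** performs an iteration of one algorithm, choosing $A_j$ with probability $p_j$.
- **(1+1) HA-chained** applies the operators in turn, including the $j$-th independently with probability $p_j$, and selects only at the end.
- **(1+$k$) HA** performs an iteration of every $A_j$ from the same parent and keeps a best result.
- **$k\times$(1+1) HA** performs one iteration of each of $A_1,\dots,A_k$ in succession.

Fix $i$, and let $\rho$ be $p_i$, $\;p_i\prod_{j\ne i}(1-p_j)$, $\;1$ and $1$ for the four schemes, respectively. A generation costs one evaluation in the first two schemes and $k$ in the last two. The next theorem gives the bounds of [3, Theorem 13], with the assumption used in its proof made explicit. The potential function is theirs. We treat the schemes together and replace the drift theorem by a telescoping sum.

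**Theorem 7** *Suppose that $\rho>0$, that $d(x)=T(A_i,f,x)$ is finite for all $x$, and that*

$$f(y)\ge f(x)\quad\text{implies}\quad d(y)\le d(x).\tag{3}$$

*Then each scheme, started in $x_0$, optimises $f$ in at most $d(x_0)/\rho$ expected generations.*

*Proof* By (3), no generation increases $d$. Consider a generation starting at a non-optimal point $x$, so that $d(x)\ge1$. On an event of probability $\rho$ that is independent of the mutations, it applies the operator of $A_i$ to some $z$ with $f(z)\ge f(x)$ and ends at a point at least as fit as both $z$ and its mutant. By (3), the final value of $d$ is then at most its value after that one iteration of $A_i$ from $z$. Given $z$, the latter value has expectation $d(z)-1$ if $z$ is non-optimal and $0$ otherwise. Both are at most $d(x)-1$. Writing $x_t$ for the point after $t$ generations, we obtain

$$\rho\cdot\Pr(x_t\text{ is not optimal})\le\mathrm E(d(x_t))-\mathrm E(d(x_{t+1})).$$

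Summing over $t\ge0$ proves the claim. ∎

MinBlocks satisfies (3) for the (1+1) CHM. Its expected hitting times are $0$ on $L_0$, $n+1$ on $L_1$ and $(n+1)^2/2$ on $L_2$, and they increase thereafter by (2).

The statement of [3, Theorem 13] assumes only that $f$ is easiest for $A_i$, which is not sufficient. Let $n=3$ and $f(x)=4x[0]+2x[1]+x[2]$, and let $A_1$ flip one uniformly chosen bit. For this operator OneMax is easiest by Lemma 2, since no level can be skipped. The algorithm behaves identically on $f$, so $f$ is easiest too, and $T(A_1,f,011)=3$.

Now let $A_2$ flip all bits, and run (1+1) HA with $p_1=p_2=1/2$ from $011$. It leaves this point after $3/2$ expected generations, moving to $100$ with probability $3/4$ and to $111$ otherwise. From $100$ onwards all offspring of $A_2$ are rejected, so $3+6=9$ further generations are needed in expectation. The total is $3/2+27/4=33/4$, which exceeds $T(A_1,f,011)/p_1=6$. By continuity, the same failure occurs if $A_2$ flips each bit independently with probability slightly below $1$, in which case $A_2$ also has finite expected hitting times.

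## 6 Conclusions

We have shown that the optimality of MinBlocks for the (1+1) CHM follows from one-step mutation probabilities by a single induction. The argument compares whole runtime distributions, and its recursion also gives the exact expected fitness on MinBlocks for any fixed budget. It relies on a hypermutation changing at most two boundaries. This property fails when the bits of the interval are flipped only with some probability $0<r<1$, and we leave easiest functions for that operator to future work.
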